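# Basis-Free Learning of Graphical Event Models with Bounded Rates and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree and forest models for event datasets require a basis of time windows. Proximal graphical event models avoid this by allowing only one recent window per parent. We show that neither a basis nor the proximal restriction is needed when rates and look-back are bounded. Fix the rate bound, the look-back and the number of labels. Over a horizon $T$, our online algorithm runs in expected time $T^{1+o(1)}$. With high probability it comes within $sT^{1/2+o(1)}$ of the log likelihood of every intensity tree with $s$ leaves, even if the tree's real-valued windows are chosen in hindsight. Each leaf may require at most $O(\log T)$ separate event-free intervals, which holds at any depth if window lengths are bounded below. The data need not be stationary or follow any model. The guarantee extends to weighted sets of rules, for which the exponent $1/2$ is optimal. Constants are exponential in the look-back and the number of labels per leaf. Under standard hardness conjectures they cannot be polynomial, and near-optimal windows cannot be found as efficiently even for a proximal model.

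## 1 Introduction and Related Work

An event dataset records the times at which events of several types occur, as in system logs or patient histories. Graphical event models describe such data through conditional intensities that depend on the history of parent labels [Didelez, 2008, Gunawardana and Meek, 2016]. In piecewise-constant conditional intensity models (PCIMs), the intensity is a decision tree whose nodes test event counts in past windows [Gunawardana et al., 2011]. Forest models multiply several such trees [Weiss and Page, 2013].

These methods take a list of candidate windows, called a basis, from the user. Bhattacharjya et al. [2018] observed that a good basis is rarely known, and judged a basis of all data-adaptive windows too large to learn with. They therefore introduced proximal graphical event models (PGEMs), where each parent has a single window ending at the present. Even there, joint window optimization was left to heuristics. Later work added order dependence and independence tests [Bhattacharjya et al., 2020, 2022]. The search of Gunawardana and Meek [2016] refines windows recursively, but its consistency guarantee is asymptotic and assumes a correct model. Recent finite-horizon results on graph recovery concern Hawkes processes [Mossel and Sridhar, 2026, Linkerhägner et al., 2026].

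General methods do not close the gap. The tree learner of Ehrenfeucht and Haussler [1989] needs noiseless labels and time $n^{O(\log s)}$ for $n$ tests. Dyadic partitions [Donoho, 1997, Chatterjee and Goswami, 2022] and sparse grids [Bungartz and Griebel, 2004] handle boxes and smooth functions in fixed dimension. However, an event history has unbounded dimension, and a leaf is not a box. For example, the condition that no window in a long list contains two events places a staircase constraint on every pair of consecutive event times.

In this paper, we compete with the exhaustive basis directly, assuming bounded rates and look-back. 1) We prove that the Haar coefficients of a leaf decay at a rate whose exponent depends on neither its depth nor the number of events. 2) We obtain an almost linear time learner whose guarantee covers PGEMs, PCIMs and forests with few labels and few separate event-free intervals per leaf. To our knowledge, no polynomial time guarantee was known for basis-free PCIMs under these conditions. 3) We prove lower bounds for the regret and, conditionally, for each restriction and for joint window optimization.

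Several tools are borrowed. Our update is the Prod rule of Cesa-Bianchi et al. [2007], analyzed through wealth as in Orabona and Pál [2016]. Liautaud et al. [2025] combine related updates with wavelets for Besov classes. Bounded rates play the role of the smoothed adversary of Haghtalab et al. [2020]. The main new ingredient is Theorem 2, whose counting step is inspired by the coding lemma of Paturi et al. [1997].

## 2 Notation and Model Formulation

### 2.1 Preliminaries

We observe events with $M$ labels on $(0,T]$, where $T\ge2$. No two events are simultaneous. Label $Z$ has counting process $N_z$ and predictable intensity $\lambda^*_z$ with respect to a filtration $(\mathcal F_t)$, which may include hidden variables. Our standing assumption is that all intensities are bounded. We choose the time unit so that
$$\lambda^*_z(t)\le1\quad\text{for all } Z \text{ and } t.$$
In this unit, the look-back is an integer $W\ge1$.

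At time $t$, an event at $t'<t$ has *age* $t-t'$. Let $N_z(u,v]$ count the $Z$ events with age in $(u,v]$, suppressing $t$. Let $a_{z,i}$ be the age of the $i$-th most recent $Z$ event if it exists and is at most $W$, and $W+1$ otherwise.

The log likelihood is a sum over labels, so we fix a target $X$ and write
$$\mathrm{logL}(\lambda)=\int_0^T\ln\lambda\,dN_x-\int_0^T\lambda\,dt .$$
An online learner produces $\hat\lambda(t)$ from the events before $t$, so $\mathrm{logL}(\hat\lambda)$ is an out-of-sample score. Its *regret* against $\lambda$ is $\mathrm{logL}(\lambda)-\mathrm{logL}(\hat\lambda)$.

### 2.2 Rule Model Formulation

A *test* is one of the following statements or its negation:

- $N_z(u,v]\ge c$, for real $0\le u<v\le W$ and an integer $c\ge1$;
- $a_{z,i}-a_{z',j}\le u$, for real $u$.

The second kind expresses order and delay. A *rule* is a conjunction of any finite number of tests. A test $N_z(u,v]=0$ is a *silence*. For each label, take the union of the windows of a rule's silences. The rule's *silence number* $\kappa$ is the total number of connected components of these unions.

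For $1\le k\le M$, a *$k$-label rule model* is an intensity $e^{f}\le1$ with
$$f(t)=\sum_j\beta_jR_j(t),$$
where each $R_j$ is the indicator of a rule involving at most $k$ labels. Different rules may use different labels, including $X$. For $\alpha>0$, the model's *weight* is
$$\|f\|_\alpha=1+\sum_j|\beta_j|\,2^{\alpha\kappa_j}.$$

A tree or forest has one rule per leaf. A PGEM node with $k$ parents is a tree with $2^k$ leaves and $\kappa\le k$. In any tree, $\kappa$ is at most the depth. If all windows have length at least $w$, then $\kappa\le kW/w$ at any depth.

## 3 Learning Rule Models

We first construct features that represent all windows at once. We then give the learning algorithm and apply it to parent search. Proofs are in Section 6.

### 3.1 Representing Windows

Set $J=\lceil\frac12\log_2T\rceil$ and $L=2J$, so that $T\le2^L\le4T$. Define
$$\bar r=\min\Big\{r:\frac{(kW)^r}{r!}\le\frac1T\Big\},\qquad \Gamma=2^{\bar r}\binom{L+\bar r}{\bar r}.$$
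Note that $kW<\bar r\le\Gamma$. For all $A,\alpha>0$ there is a constant $C=C(A,\alpha)$ such that
$$\Gamma^A\le C^{kW}T^\alpha. \tag{1}$$
The exponent in $\Gamma^{O(1)}$ is always an absolute constant.

A *chart* consists of a set $\mathbf U$ of $k$ labels and counts $n_{z,q}$, for $Z\in\mathbf U$ and $1\le q\le W$, with total $r\le\bar r$. It is *active* at time $t$ if $N_z(q-1,q]=n_{z,q}$ for all $Z$ and $q$. In that case, list the $r$ events by label and then by age, and subtract $q-1$ from each age in $(q-1,q]$. This gives a point $x(t)\in(0,1]^r$. Each $\mathbf U$ has at most $4^{\bar r}\le\Gamma^2$ charts. Exactly one is active unless $\mathbf U$ has more than $\bar r$ events in the look-back, which we call *overflow*.

Call $K\subseteq(0,1]^r$ an *implication set* if $K=\bigcap K_{ij}$, over distinct $i,j\in\{0,\dots,r\}$, where $K_{ij}$ is Borel, depends only on $(x_i,x_j)$, and is closed under decreasing $x_i$ and increasing $x_j$. Index $0$ is a dummy that allows one-variable bounds. Such sets arise in the theory of sublattices [Topkis, 1976].

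**Lemma 1.** *While a chart containing a rule's labels is active, the rule's indicator equals $\sum_K1_K(x(t))$, for a fixed family of at most $\binom{r+\kappa}{\kappa}$ implication sets.*

A dyadic box $B$ of *shape* $m\in\{0,1,\dots\}^r$ is a product of left-open dyadic intervals of lengths $2^{-m_i}$. Write $|m|=\sum_im_i$. For $\{i:m_i>0\}\subseteq S\subseteq\{1,\dots,r\}$, let
$$\psi_{B,S}=1_B\prod_{i\in S}\sigma_i,$$
where $\sigma_i$ is $+1$ on the lower half of the $i$-th side of $B$ and $-1$ on the upper half. These functions form the orthogonal tensor Haar basis. Write $v_\psi=\mathrm{vol}(B)$.

**Theorem 2.** *For every implication set $K\subseteq(0,1]^r$ and every such $m$ and $S$,*
$$\sum_{B\text{ of shape }m}\Big|\int_K\psi_{B,S}\Big|\le2\cdot24^r\,2^{-|m|/2}.$$

The bound does not involve the number of constraints. It yields sparse approximations whose errors are controlled by a small family of envelopes.

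**Corollary 3.** *For each $r\le\bar r$ there is a family $\mathcal H_r$ of at most $\exp(\Gamma^{O(1)}\sqrt T)$ functions $h$ on $(0,1]^r$, with $0\le h\le2\Gamma$ and $\int h\le\Gamma^{O(1)}/\sqrt T$, such that the following holds. For every implication set $K$ there are $h\in\mathcal H_r$ and $p=\sum_{|m|\le L}c_\psi\psi$ with*
$$|1_K-p|\le h\ \text{ everywhere},\qquad \sum_\psi|c_\psi|\sqrt{v_\psi}\le\Gamma^{O(1)}.$$

### 3.2 A Multiplicative Update Algorithm

A *feature* is a chart together with a Haar function with $|m|\le L$. Its value $\psi(t)$ is $\psi_{B,S}(x(t))$ when the chart is active and $0$ otherwise. There are at most $P=\binom Mk\Gamma^32^L$ features, and at most $\binom Mk\Gamma$ are nonzero at any time.

---

**Algorithm 1** Basis-free intensity learning

**Inputs:** Event stream, target $X$, integers $k$ and $W$, horizon $T$, confidence $\delta\in(0,1)$

**Outputs:** Predictable intensity $\hat\lambda$

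**Initialize:** Let $y=\ln(13P/\delta)$. For each feature, let $n_\psi=11(Tv_\psi+Wy)$, $\eta_\psi=n_\psi^{-1/2}$ and $\omega^+_\psi=\omega^-_\psi=1/(2P)$. Start an independent unit-rate Poisson clock $N^\circ$.

**Predict:** Using the weights just before $t$, let
$$\hat f(t)=\sum_\psi\eta_\psi(\omega_\psi^+-\omega_\psi^-)\psi(t),\qquad\hat\lambda(t)=\min\{e^{\hat f(t)},1\}.$$

**Update:** At a clock tick, set $g=\hat\lambda(t)$. At an $X$ event, set $g=-1\{\hat f(t)<0\}$. In both cases, multiply each $\omega^\pm_\psi$ by $1\mp\eta_\psi\psi(t)g$.

---

The following is our main result.

**Theorem 4.** *For every $\alpha>0$ there is a constant $C$ with the following property. On any process with intensities at most $1$, with probability at least $1-\delta$, simultaneously for all $k$-label rule models $e^f$ with look-back $W$,*
$$\mathrm{logL}(e^f)-\mathrm{logL}(\hat\lambda)\le C^{kW}\,\|f\|_\alpha\,T^{1/2+\alpha}\ln^{3/2}(2M/\delta). \tag{2}$$
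*Algorithm 1 uses at most $C^{kW}\binom MkT^{1+\alpha}$ real arithmetic operations in expectation.*

The algorithm does not depend on $\alpha$ or on the competing model. Because (2) is simultaneous, that model may be fitted to the same dataset by exhaustive search.

**Corollary 5.** *(a) The bound (2) holds, with $\|f\|_\alpha$ replaced by $s2^{\alpha\kappa}$, against all trees with look-back $W$, rates in $[0,1]$ and $s$ leaves, each leaf having at most $k$ labels and silence number at most $\kappa$.*

*(b) If $\lambda_x^*=e^f$ is a $k$-label rule model, then with probability at least $1-2\delta$ the error $\int_0^T(\hat\lambda^{1/2}-(\lambda^*_x)^{1/2})^2dt$ is at most the right side of (2) plus $2\ln(1/\delta)$.*

### 3.3 Parent Set Search

For each label set $\mathbf U$ containing $X$ with $|\mathbf U|\le k$, run Algorithm 1 on those labels alone, with parameters $|\mathbf U|$ and $\delta/2$. Score $\mathbf U$ by $\int\ln\hat\lambda\,dN_x-\int\hat\lambda\,dN^\circ$. Return a smallest set whose score is within $T^{3/4}$ of the maximum.

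Suppose $\lambda_x^*=e^f$, and let $\mathbf U^*$ consist of $X$ and the labels used by $f$. Measure the weakest parent by
$$\gamma=\min_{Z\in\mathbf U^*\setminus\{X\}}\mathbb E\,\mathrm{Var}\big(e^{f/2}\mid\text{histories of all labels except }Z\big),$$
computed under independent Poisson histories of rate $a$. An empty minimum is $1$. Thus $\gamma>0$ exactly when no parent can be dropped by changing $f$ on a null set.

**Theorem 6.** *Suppose all intensities lie in $[a,1]$ with $a>0$, and $\lambda_x^*=e^f$ is a rule model with $|\mathbf U^*|\le k$ and $\gamma>0$. There is an absolute constant $C$ such that the search returns $\mathbf U^*$ with probability at least $1-\delta$ whenever*
$$T\ge\big(C^{kW}\|f\|_{1/8}\ln(2M/\delta)/\gamma\big)^C.$$

The search therefore recovers all parents other than $X$ itself, without knowing any window.

## 4 Lower Bounds

### 4.1 Regret and Window Optimization

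The exponent $1/2$ in Theorem 4 is optimal, regardless of computation.

**Theorem 7.** *Let $M=W=2$ and $k=1$. For all large $T$ and every online learner, there is a process with $\lambda_x^*=e^f$ and $\|f\|_\alpha<3$ on which the expected regret against $e^f$ is $\Omega(\sqrt T)$.*

Algorithm 1 matches the best windows without finding them. The next theorem shows why this matters, and gives a formal version of the difficulty noted by Bhattacharjya et al. [2018].

**Theorem 8.** *Consider a target with $k$ given parents, where all intensities lie in $[1/4,1]$ and depend only on the last unit of time. Under the randomized exponential time hypothesis (ETH), for no function $F$ can an algorithm running in time $F(k)\,\varepsilon^{-o(k)}$ find, with probability $2/3$, PGEM windows in $(0,1]$ whose stationary expected log likelihood per unit time is within $\varepsilon$ of optimal. This holds even if the best rates are supplied for free.*

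On the same instances, Corollary 5 gives regret $\varepsilon$ per unit time in $2^{O(k)}\varepsilon^{-3}$ operations.

### 4.2 Labels, Look-Back and Silences

We use two standard conjectures. Each concerns examples whose sign equals a hidden function with probability $3/4$. Each says that, for constant $d$, distinguishing them from examples with independent fair signs takes time $n^{\Omega(d)}$.

- *Sparse parity:* inputs are uniform in $\{0,1\}^n$, and the function is the parity of $d$ hidden coordinates [see Blum et al., 1994].
- *Planted XOR:* inputs $(i_1,\dots,i_d)$ are uniform in $\{1,\dots,n\}^d$, and the function is $\prod_j\sigma_{j,i_j}$ for hidden random signs $\sigma$ [see Feldman et al., 2015].

Say that a learner has *cost $\tau$ at accuracy $\varepsilon$* if, for every $T\ge\tau$, its regret is at most $\varepsilon T$ with probability $0.9$, and it computes $\hat\lambda(t)\le1$ at any requested $t$ in $\tau T^2$ operations. Against trees, our bounds give cost $(2^{kW+\kappa}M^ks/\varepsilon)^{O(1)}$.

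**Theorem 9.** *Let $k$ and $d$ be large constants. Under the sparse parity conjecture:*

*(a) $\tau\ge M^{\Omega(k)}$ for $W=1$ and some constant $\varepsilon$, even on data from a PGEM with in-degree $k$ and rates in $[1/4,1]$;*

*(b) $\tau\ge W^{\Omega(d)}$ for $M=3$ and some $\varepsilon=\Theta(1/W)$, even on data from a PCIM of depth $d$.*

*Under the planted XOR conjecture:*

*(c) $\tau\ge s^{\Omega(k)}$ for $W=1$, $M=k$ and some $\varepsilon=e^{-O(k)}$, on general bounded-rate data, against $s$-leaf trees with unrestricted silence number.*

Reductions from these conjectures are familiar for independent samples [Klivans and Meka, 2017, Daniely, 2016]. Gaitonde et al. [2024] showed that Glauber trajectories remove the parity obstacle. Part (a) shows that PGEM trajectories retain it.

## 5 Conclusions

For bounded rates and look-back, we have shown that: 1) one fixed feature family represents rules with arbitrary real windows; 2) with few labels and separate silences per rule, it gives almost linear time learning with an essentially optimal regret exponent; 3) for correct models with positive rates, it also identifies parents. The results are theoretical. The constants are large, $k$, $W$ and the rate bound remain inputs, and the output is a weighted feature set rather than a small tree. Whether the method can be made competitive in practice is open.

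## 6 Supplementary Material

### 6.1 Auxiliary Results

**Proof of (1).** Keeping one term of the binomial expansion of $(2^{-\beta}+(1-2^{-\beta}))^{\ell+r}=1$ gives, for $\beta>0$,
$$\binom{\ell+r}{r}\le2^{\beta\ell}(1-2^{-\beta})^{-r}. \tag{3}$$
For $c\ge e$ we have $(kW)^r/r!\le e^{ckW}c^{-r}$, so $\bar r\le1+(ckW+\ln T)/\ln c$. Apply (3) with $\ell=L$ and $\beta=\alpha/(2A)$, and then take $c$ large. $\square$

We add the clock to the filtration and set $\mathcal F_t=\mathcal F_0$ for $t<0$. We use three standard facts about a counting process $N$ with intensity $\lambda$ [Brémaud, 1981].

- For predictable $H\ge0$, we have $\mathbb E\int H\,dN=\mathbb E\int H\lambda\,dt$.
- Constant bounds on intensities persist under the process's own filtration. With those intensities, a trajectory has density $\prod_i\lambda(t_i)\exp(-\int\lambda)$, multiplied over labels.
- For locally bounded predictable $H$, the process $\exp(\int H\,dN-\int(e^H-1)\lambda\,dt)$ is a supermartingale.

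By the last fact and Markov's inequality, with probability at least $1-e^{-y}$,
$$\int H\,dN\le\int(e^H-1)\lambda\,dt+y. \tag{4}$$

**Lemma 10.** *Given $\mathcal F_{t-W}$, the probability that a fixed chart is active with $x(t)\in E$ is at most $\mathrm{vol}(E)$. The probability that a fixed $\mathbf U$ overflows is at most $1/T$.*

*Proof.* Consider tuples of distinct events after $t-W$, with prescribed labels and with times in a fixed Borel set. Split the set according to the order of the times. In each part, replace the last $dN_z$ by $\lambda_z^*dt\le dt$, integrate out that time, and repeat. The conditional expected number of tuples is therefore at most the volume of the set. This gives the first claim. It also bounds the expected number of $\bar r$-subsets of the $\mathbf U$ events in the look-back by $(kW)^{\bar r}/\bar r!\le1/T$. $\square$

Let $d\mu=dt+dN_x+dN^\circ$.

**Lemma 11.** *Let $H$ be predictable and $y>0$.*

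*(a) Suppose $0\le H\le b$ and $\mathbb E[H(t)\mid\mathcal F_{t-W}]\le\rho$ for all $t$. Then $\int H\,d\mu\le11(\rho T+bWy)$ except with probability $3e^{-y}$.*

*(b) Suppose $|H|\le1$ and $n\ge1$. Except with probability $2e^{-y}$, the inequality $\int H^2dt\le n$ implies $|\int H(dN^\circ-dt)|\le(1+y)\sqrt n$.*

*Proof.* (a) Scale so that $b=1$. Let $Y_j\in[0,1]$ be $W^{-1}\int H\,dt$ over $I_j=(jW,(j+1)W]\cap(0,T]$. Since $e^u\le1+2u$ on $[0,1]$,
$$\mathbb E[e^{Y_j}\mid\mathcal F_{(j-1)W}]\le\exp(2\rho|I_j|/W).$$
Also $Y_{j-2}$ is $\mathcal F_{(j-1)W}$-measurable. Markov's inequality, applied to even and odd $j$ separately, gives $\int H\,dt\le2\rho T+2Wy$ except with probability $2e^{-y}$. By (4), $\int H\,d(N_x+N^\circ)\le4\int H\,dt+y$ except with probability $e^{-y}$. Add the two bounds.

(b) Apply (4) to $\pm H/\sqrt n$, using $e^u-1-u\le u^2$ for $|u|\le1$. $\square$

### 6.2 Theorem Proofs

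#### 6.2.1 Proof for Lemma 1

On a chart, each age is either a coordinate plus a constant, or the constant $W+1$. Fix a label, write $a_i$ for its ages, and put $a_0=0$. For $c\ge1$,
$$N_z(u,v]\ge c\iff\text{for all }i\ge0:\ \ a_i\le u\Rightarrow a_{i+c}\le v,$$
$$N_z(u,v]\le c\iff\text{for all }i\ge1:\ \ a_i>u\Rightarrow a_{i+c}>v.$$
Each implication is preserved by decreasing one age and increasing a different one. The same holds for a nonconstant test on a difference of ages, and for its negation. So the tests other than silences either fail identically or define an implication set.

Suppose the silences of $Z$ have $\kappa_z$ components and the chart has $r_z$ events of label $Z$. The permitted ages form at most $\kappa_z+1$ intervals. There are at most $\binom{r_z+\kappa_z}{\kappa_z}$ ways to specify how many events lie in each. These cases are disjoint. Since the ages are sorted, each case confines every age to one interval, which is a pair of one-variable bounds. Finally, $\prod_z\binom{r_z+\kappa_z}{\kappa_z}\le\binom{r+\kappa}{\kappa}$ by Vandermonde's identity. $\square$

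#### 6.2.2 Proof for Theorem 2

*Step 1: reduction to corners.* Let $x$ be uniform on the cube. For $i\in S$, obtain $x_i'$ by translating $x_i$ to the other half of its dyadic interval of length $2^{-m_i}$. For $e\subseteq S$, let $x^e$ be $x$ with $x_i$ replaced by $x_i'$ for each $i\in e$. Call these points *corners*. Two corners are *$i$-neighbors* if they differ only in coordinate $i$.

The map $x\mapsto x^e$ preserves volume and each box of shape $m$, and it multiplies $\psi_{B,S}$ by $(-1)^{|e|}$. Hence
$$\int_K\psi_{B,S}=\int\psi_{B,S}(x)\,\Delta(x)\,dx,\qquad\Delta(x)=2^{-|S|}\sum_{e\subseteq S}(-1)^{|e|}1_K(x^e).$$
Since $|\Delta|\le1$, the sum in the theorem is at most $\Pr(\Delta\ne0)$.

Suppose $\Delta(x)\ne0$. Then for every $i\in S$, some corner in $K$ has its $i$-neighbor outside $K$, because otherwise the terms of $\Delta$ cancel in pairs. Call such a corner a *witness* for $i$.

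*Step 2: two witnesses suffice.* Each $K_{ij}$ is closed under coordinatewise maximum: start from the point with larger $x_i$ and increase $x_j$. It is closed under minimum in the same way. So the corners in $K$ have a largest element $z^\top$ and a smallest element $z^\bot$. We claim that, for each $i\in S$, one of these two is a witness.

If $z_i^\top=z_i^\bot$, then all corners in $K$ share this coordinate, and $z^\top$ is a witness. Otherwise $z_i^\top$ is the higher of $x_i,x_i'$ and $z_i^\bot$ is the lower. Take a witness $z$ with $i$-neighbor $z'$.

- If $z_i'<z_i$, then $z'$ violates some $K_{ji}$. The $i$-neighbor of $z^\top$ has $i$-th coordinate $z_i'$ and $j$-th coordinate at least $z_j'$, so it also violates $K_{ji}$.
- If $z_i'>z_i$, then $z'$ violates some $K_{ij}$. Symmetrically, so does the $i$-neighbor of $z^\bot$.

This proves the claim.

*Step 3: counting.* Assign to each $i\in S$ a witness in $\{z^\top,z^\bot\}$, and a partner $j\ne i$ such that the witness's $i$-neighbor violates $K_{ij}\cap K_{ji}$. Split $S$ according to whether $j<i$ or $j>i$. One of the two classes, say $S'$, has $\sum_{i\in S'}m_i\ge|m|/2$.

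We take a union bound over the direction ($2$ choices), the two subsets $e$ that index $z^\top$ and $z^\bot$ (at most $4^r$), and the set $S'$ with its assignment of witnesses (at most $3^r$). Fix these choices, first for the direction $j<i$. Each $i\in S'$ now has a fixed subset $e(i)$.

Let $I_i$ be the set of values of coordinate $i$ that satisfy $K_{ij}$ and $K_{ji}$ for all $j<i$, when the earlier coordinates are those of $x^{e(i)}$. This is an interval determined by $x_1,\dots,x_{i-1}$. The event we are bounding requires exactly one of $x_i,x_i'$ to lie in $I_i$.

At most two dyadic intervals of length $2^{-m_i}$ meet both $I_i$ and its complement. So, given $x_1,\dots,x_{i-1}$, the requirement has probability at most $2\cdot2^{-m_i}$. Revealing coordinates in order bounds the joint probability by $2^r2^{-|m|/2}$. For the other direction, reverse the order. The union bound gives $2\cdot24^r2^{-|m|/2}$. $\square$

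#### 6.2.3 Proof for Corollary 3

View $K_{ij}$ in the unit square, with a grid of side $2^{-J}$. Let $K_{ij}^-$ be the union of the grid squares contained in it, and $K_{ij}^+$ the union of those meeting it. Both have the same monotonicity as $K_{ij}$. Each is described by a lattice path, so each has at most $4^{2^J}$ possible values.

If a square meets $K_{ij}$, then the next square in direction $(-1,+1)$ is contained in it. Each antidiagonal therefore has at most one square of $K_{ij}^+\setminus K_{ij}^-$, and this difference has area at most $2^{1-J}$.

Put $K^\pm=\bigcap K_{ij}^\pm$. Let $p$ be the Haar projection of $1_{K^-}$ onto the shapes with $|m|\le L$, so that $c_\psi=v_\psi^{-1}\int_{K^-}\psi$. Set
$$h=1_{K^+\setminus K^-}+|1_{K^-}-p|.$$
Then $|1_K-p|\le h$, and at most $16^{r(r+1)2^J}$ functions $h$ arise.

There are at most $\Gamma$ pairs $(m,S)$ with $|m|\le L$. Each contributes at most $1$ to $|p|$, so $h\le2\Gamma$. By Theorem 2, each contributes at most $2\cdot24^r$ to $\sum|c_\psi|\sqrt{v_\psi}$.

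Finally, at most $\binom{L+r}r\binom{j+r}r$ shapes have $|m|=L+j$. The Haar series converges in $L^1$, so Theorem 2 gives
$$\int|1_{K^-}-p|\le2\cdot24^r\,\Gamma\,2^{-L/2}\sum_{j\ge0}\binom{j+r}r2^{-j/2}.$$
The series equals $(1-2^{-1/2})^{-r-1}\le4^{r+1}$. Adding $\mathrm{vol}(K^+\setminus K^-)\le r(r+1)2^{1-J}$ bounds $\int h$. $\square$

#### 6.2.4 Proof for Theorem 4

*Step 1: an event that does not depend on $f$.* By Lemmas 10 and 11, the following hold together except with probability $13Pe^{-y}=\delta$.

1. For every feature, $\int|\psi|\,d\mu\le n_\psi$.
2. For every feature, $|\int\hat\lambda\psi\,(dN^\circ-dt)|\le(1+y)/\eta_\psi$.
3. $|\int\hat\lambda\ln\hat\lambda\,(dN^\circ-dt)|\le(1+y)\sqrt T$.
4. For every $\mathbf U$, the overflow times have $\mu$-measure at most $11(1+Wy)$.
5. For every chart and every $h\in\mathcal H_r$, the $\mu$-integral of $h(x(t))$ over the chart's active times is at most $\Gamma^{O(1)}y\sqrt T$.

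For item 5, use $y+\ln|\mathcal H_r|$ in place of $y$. The rest of the regret analysis is deterministic on this event.

*Step 2: total weight.* Let $\Phi=\sum_\psi(\omega^+_\psi+\omega^-_\psi)$. It starts at most $1$, and each update changes it by exactly $-g\hat f$. Summing over updates,
$$\sum g\hat f\le1-\Phi_T.$$
Put $G_\psi=\sum g\psi$ and $\Xi=\max_\psi\eta_\psi|G_\psi|$. We have $|\eta_\psi\psi g|\le1/2$, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. By item 1, the final weights satisfy $\ln(2P\omega_\psi^\pm)\ge\mp\eta_\psi G_\psi-1$. Therefore
$$\sum g\hat f\le1-\frac{e^{\Xi-1}}{2P}. \tag{5}$$

*Step 3: linearization.* Write $\mathrm{Reg}(f)$ for the left side of (2), so that
$$\mathrm{Reg}(f)=\int(f-\ln\hat\lambda)\,dN_x+\int(\hat\lambda-e^f)\,dt.$$
At an $X$ event, $f-\ln\hat\lambda\le g(\hat f-f)$, because $f\le0$. At all times, $\hat\lambda-e^f\le\hat\lambda(\ln\hat\lambda-f)$ by convexity. At a tick, $\hat\lambda\ln\hat\lambda\le g\hat f$.

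Define $d\nu=\hat\lambda\,dt-1\{\hat f<0\}\,dN_x$. These three inequalities, item 3 and (5) give
$$\mathrm{Reg}(f)\le1+(1+y)\sqrt T-\frac{e^{\Xi-1}}{2P}-\int f\,d\nu. \tag{6}$$
Note that $|\nu|\le\mu$. By item 2, $|\int\psi\,d\nu|\le(\Xi+1+y)/\eta_\psi$.

*Step 4: expanding the model.* Let $F=1+\sum_j|\beta_j|\binom{\bar r+\kappa_j}{\kappa_j}$. For each rule, choose a set of $k$ labels containing its own. Apply Lemma 1 and Corollary 3 on each chart of that set. This gives $f=\sum_\psi\theta_\psi\psi+f_{\rm err}$, where
$$\sum_\psi|\theta_\psi|\sqrt{v_\psi}\le\Gamma^{O(1)}F,\qquad\int|f_{\rm err}|\,d\mu\le\Gamma^{O(1)}Fy\sqrt T.$$
The second bound uses items 4 and 5.

Since $4Tv_\psi\ge1$, we have $n_\psi\le55WyTv_\psi$. Thus $\sum|\theta_\psi|/\eta_\psi\le V$ for some $V=\Gamma^{O(1)}F\sqrt{yT}\ge1$, and
$$\Big|\int f\,d\nu\Big|\le V(\Xi+1+y)+\Gamma^{O(1)}Fy\sqrt T.$$
Maximizing over $\Xi$ shows that $V\Xi-e^{\Xi-1}/(2P)\le V\ln(2PV)$. If $F\le T$, then $\ln(2PV)=O(y)$, and (6) becomes
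$$\mathrm{Reg}(f)\le\Gamma^{O(1)}Fy^{3/2}\sqrt T. \tag{7}$$
If $F>T$, then $\mathrm{logL}(e^f)\le0=\mathrm{logL}(1)+T$ gives $\mathrm{Reg}(f)\le\mathrm{Reg}(0)+F$, so (7) holds again.

Now $y\le\Gamma^{O(1)}\ln(2M/\delta)$. By (3), $F\le\Gamma^A\|f\|_\alpha$ for some $A=A(\alpha)$. Applying (1) proves (2).

*Step 5: running time.* Keep the last $\bar r+1$ event times of each label. Store only weights that have been updated, in one trie per label set. A prediction or update then takes $\binom Mk\Gamma^{O(1)}$ operations. In expectation there are at most $2T$ updates and at most $MT\le k\binom MkT$ events to read. Apply (1) again. $\square$

#### 6.2.5 Proof for Corollary 5

(a) Raising all rates below $1/T$ to $1/T$ lowers the log likelihood by at most $1$. The resulting tree has $\|f\|_{\alpha/2}\le1+s2^{\alpha\kappa}\ln T$. Apply Theorem 4 with $\alpha/2$.

(b) Apply (4) with $H=\frac12\ln(\hat\lambda/\lambda_x^*)$ and rearrange. For any $y>0$, except with probability $e^{-y}$,
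$$\int\big(\hat\lambda^{1/2}-(\lambda_x^*)^{1/2}\big)^2dt\le\mathrm{logL}(\lambda^*_x)-\mathrm{logL}(\hat\lambda)+2y. \tag{8}$$
Take $y=\ln(1/\delta)$. $\square$

#### 6.2.6 Proof for Theorem 6

Let $E_{\mathbf U}$ be the left side of (8) for the run on $\mathbf U$, and let $\ell^*=\mathrm{logL}(\lambda_x^*)$. In this proof, put $y=\ln(10M^k/\delta)$.

Suppose $\mathbf U$ omits some $Z\in\mathbf U^*$, and let $t\ge W$. Given $\mathcal F_{t-W}$, consider the clock and the labels in $\mathbf U\cup\mathbf U^*$ during the look-back. By the density formula, their joint law is at least $e^{-2kW}$ times the law of independent Poisson processes, with rate $a$ for the labels and rate $1$ for the clock.

The prediction $\hat\lambda(t)$ does not use $Z$. So the integrand of $E_{\mathbf U}$, which lies in $[0,1]$, has conditional mean at least $e^{-2kW}\gamma$. Azuma's inequality on even and odd blocks of length $W$ gives, except with probability $2e^{-y}$,
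$$E_{\mathbf U}\ge e^{-2kW}\gamma(T-2W)-O(\sqrt{WTy}).$$

By Lemma 11(b), each score is within $(1+y)\sqrt T$ of its log likelihood, except with probability $2e^{-y}$. Combine these bounds with (8) over all $\mathbf U$, and apply Theorem 4 to $\mathbf U^*$ with $\alpha=1/8$. For the stated $T$, with probability at least $1-\delta$:

- every $\mathbf U$ scores at most $\ell^*-E_{\mathbf U}+T^{3/4}/4$;
- $\mathbf U^*$ scores at least $\ell^*-T^{3/4}/4$;
- $E_{\mathbf U}>2T^{3/4}$ whenever $\mathbf U\not\supseteq\mathbf U^*$.

Thus $\mathbf U^*$ is within $T^{3/4}$ of the maximum, and every set with that property contains $\mathbf U^*$. $\square$

#### 6.2.7 Proof for Theorem 7

Let $Z$ be a unit-rate Poisson process, let $q=\lceil\sqrt T\rceil$, and draw $\sigma$ uniformly from $\{0,1\}^q$. The rule $R_\sigma$ requires:

- $N_z(0,1]=N_z(1,2]=1$;
- $N_z(j/q,1+j/q]\le1$ for $1\le j<q$;
- $N_z((j-1)/q,1+j/q]\le1$ for each $j$ with $\sigma_j=0$.

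Set $f=(R_\sigma-1)\ln2$. There are no silences, so $\|f\|_\alpha<3$.

Under the first requirement, write the two ages as $u$ and $1+u'$. The rule holds if $\lceil qu\rceil<\lceil qu'\rceil$ and fails if $\lceil qu\rceil>\lceil qu'\rceil$. On the set $E_j$ of times when both equal $j$, its value is $\sigma_j$.

Divide time into blocks of length $4$. Call a block good if it has exactly two $Z$ events, the first between $1$ and $2$ units into the block, and their gap is within $1/(2q)$ of $1$. Blocks are independently good with probability $e^{-4}/q$. Each good block contributes length at least $1/(2q)$ to every $E_j$. By Chebyshev's inequality, with probability at least $1/2$, all $E_j$ have length at least an absolute positive constant.

Condition on $Z$ and on the learner's randomness. Then $\exp(\mathrm{logL}(\hat\lambda))$ is a subprobability density for the $X$ stream. The expected regret is an average KL divergence to this density, so it is at least the mutual information between $\sigma$ and the stream.

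The $E_j$ are disjoint, and on $E_j$ the stream is Poisson with rate $1/2$ or $1$ according to $\sigma_j$. The mutual information is therefore a sum of $q$ terms. Each is bounded below on the event above. So some $\sigma$ has expected regret $\Omega(q)$. $\square$

#### 6.2.8 Proof for Theorem 8

Under ETH, $k$-Clique on $n$ vertices has no $F(k)n^{o(k)}$ algorithm [Chen et al., 2006]. The same reduction applies to randomized algorithms under randomized ETH. Fix a graph with $n\ge k\ge2$.

Let the parents be independent unit-rate Poisson processes. If $A_i$ is the time since the last event of parent $i$, then at stationarity the variables $\xi_i=1-e^{-A_i}$ are independent and uniform. A window $w_i$ reveals whether $\xi_i\le p_i$, where $p_i=1-e^{-w_i}$.

Split $I=[\frac12-\frac1{10k},\frac12]$ into $n$ equal intervals, one per vertex. Let $\varphi_v$ be the symmetric tent of height $1$ on the interval of $v$. Define
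$$G=\sum_{i<j}\ \sum_{(v,v')\text{ adjacent}}\varphi_v'(\xi_i)\varphi_{v'}'(\xi_j),\qquad\lambda^*_x=\frac{1+\theta G}2,\qquad\theta=\frac1{400k^6n^2}.$$
Since $|G|\le200k^4n^2$, the intensity lies in $[1/4,3/4]$. It depends only on ages up to $\ln2$, and thinning simulates it in polynomial time per event.

For given windows, the best rates are $(1+\theta G_p)/2$, where $G_p$ is the conditional mean of $G$ given the parent states. Let $\zeta_i=1/p_i$ if $\xi_i\le p_i$, and $\zeta_i=-1/(1-p_i)$ otherwise. Integrating the tents' derivatives gives
$$G_p=\sum_{i<j}b_{ij}\zeta_i\zeta_j,\qquad b_{ij}=\sum_{(v,v')\text{ adjacent}}\varphi_v(p_i)\varphi_{v'}(p_j)\in[0,1].$$

The $\zeta_i$ are independent with mean zero. For $p_i\in I$, we have $|\zeta_i|\le5/2$ and $4\le\mathrm{Var}\,\zeta_i\le4/(1-\frac1{25k^2})$. Hence $|G_p|\le4k^2$. Placing the $p_i$ at the peaks of a clique gives $\mathbb EG_p^2\ge16\binom k2$. If the $p_i$ do not lie in the intervals of a clique, then some $b_{ij}=0$ and $\mathbb EG_p^2\le16\binom k2-15$.

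Up to a constant independent of $p$, the expected log likelihood per unit time is $\frac12\mathbb E[(1+\theta G_p)\ln(1+\theta G_p)]$. By Taylor's theorem, this is within $32\theta^3k^6$ of $\theta^2\,\mathbb EG_p^2/4$. A clique therefore beats every non-clique by at least $3\theta^2$.

So any windows that are optimal to within $\varepsilon=\theta^2=n^{-O(1)}$ reveal a clique whenever one exists. $\square$

#### 6.2.9 Proof for Theorem 9

*Construction.* Generate *trials* as a Poisson process of rate $1/W$. The *gate* is open when no trial has age in $(0,W]$. Independent Poisson input streams determine a value $\chi(t)\in\{-1,0,1\}$.

A trial receives label $X$ with probability $\frac12+\frac14\chi(t)$ if the gate is open, and with probability $\frac12$ otherwise. The remaining trials receive label $X'$. Thus
$$\lambda_x^*=\frac1{2W}\Big(1+\tfrac12\chi\cdot1\{\text{gate open}\}\Big).$$
The gate is the conjunction of two proximal silences, on $X$ and $X'$. The three cases are as follows.

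(a) Take $W=1$ and $n$ input labels of rate $\ln2$. Bit $i$ records whether label $i$ occurred in the last unit of time, and $\chi$ is the hidden parity. This is a PGEM with $M=n+2$ and $k=d+2$.

(b) Take $W=n$ and one input label of rate $\ln2$. Bit $i$ records an event with age in $(i-1,i]$, and $\chi$ is the hidden parity. This is a PCIM of depth $d+2$.

(c) Take $W=1$ and $d$ input labels of rate $1$. Split $(0,1]$ into $n$ equal cells. If each label $j$ has exactly one event in the look-back, with age in cell $i_j$, set $\chi=\prod_j\sigma_{j,i_j}$. Otherwise set $\chi=0$.

*The competing tree.* In (a) and (b), use the true intensity. In (c), use rate $3/4$ when the gate is open, each input label has exactly one event, and each label $j$ is silent on all cells $i$ with $\sigma_{j,i}=-1$. Use rate $1/2$ otherwise. This tree has $O(dn)$ leaves and $d+2$ labels.

In every case, the tree equals the true intensity wherever it differs from the constant $1/(2W)$. Let $\pi$ be the probability that it differs at a time $t\ge W$. Then $\pi=e^{-1}$ in (a) and (b). In (c), $\pi\ge e^{-1}(3e)^{-d}$ with probability $1-o(1)$ over $\sigma$.

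The tree's log likelihood gain over the constant has mean $\Omega(\pi(T-W)/W)$. Its variance is $O(T/W)$, since the contributions of length-$W$ blocks have bounded variance and finite-range dependence. Take $\varepsilon=c\pi/W$ for a small constant $c$, and $T=\max\{\tau,CW/\pi^2\}$ for a large constant $C$. The gain is then at least $4\varepsilon T$ with probability $0.99$. A learner of cost $\tau$ therefore gains at least $3\varepsilon T$ with probability $0.89$.

If instead all trials are labeled by fair coins, the constant is the true intensity. By (4), any learner then gains more than $\varepsilon T$ with probability at most $e^{-\varepsilon T}\le0.01$.

*Simulation.* Condition on having no trial in $(0,W]$. This event has probability $e^{-1}$, so failure probabilities grow by a factor of at most $e$. The trials that find the gate open now have disjoint, complete look-backs.

For each such trial, draw a fresh example. Generate the input events in its look-back conditionally on the example's input, and label the trial by the example's sign. In (c), first draw the event counts, and use an example only if they all equal one. Generate all other input events as Poisson, and all other trial labels by fair coins. Planted examples reproduce the conditioned process exactly, and random signs reproduce its fair-coin version.

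Run the learner, estimate $\int\hat\lambda\,dt$ to within $\varepsilon T/2$ by sampling times, and compare its gain with $2\varepsilon T$. This distinguishes the two cases with probability at least $2/3$, in time $(\tau n/\varepsilon)^{O(1)}$. For large constant $d$, the conjectures force $\tau\ge n^{\Omega(d)}$, which gives all three claims. $\square$
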